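\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand\RR{\mathbb{R}}
\newcommand\EE{\mathbb{E}}
\newcommand\sP{\mathcal{P}}
\newcommand\sF{\mathcal{F}}
\newcommand\sL{\mathcal{L}}
\newcommand\sH{\mathcal{H}}
\newcommand\sT{\mathcal{T}}
\newcommand\sW{\mathcal{W}}
\newcommand\bA{\mathbf{A}}
\newcommand\bK{\mathbf{K}}
\newcommand\bT{\mathbf{T}}
\newcommand\bW{\mathbf{W}}
\newcommand\bY{\mathbf{Y}}
\newcommand\bkap{\boldsymbol{\kappa}}
\newcommand\ol{\overline}
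\newcommand\diag{\operatorname{diag}}

\title[Polynomial-time exact recovery in Gaussian hypergraph models]{One Algorithm Attains the Polynomial-Time Exact Recovery Exponent of Gaussian Hypergraph Models with $n^{o(1)}$ Communities and Arbitrary Weights, Assuming Partite Hypergraph Planted Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the exact recovery of communities from a weighted hypergraph with Gaussian perturbations. The weight and the noise intensity of a hyperedge are arbitrary functions of the communities of its vertices, and may change with the number $n$ of vertices. We assume that hyperedges have bounded size, that there are $k=e^{o(\log n)}$ communities, and that the labels are independent, with arbitrary expected community sizes of at least $\log^3 n$. We define a quantity $\Gamma$ by a variational formula over partitions of the communities and $k\times k$ matrices. For each fixed $\epsilon>0$, one polynomial-time algorithm, which is given $k$ and the intensities but neither the weights nor the sizes, achieves exact recovery whenever $\Gamma\geq n^{\epsilon}$. If $\Gamma\leq n^{-\epsilon}$ then, assuming the partite hypergraph planted clique conjecture, no polynomial-time algorithm does so, even if it knows all the parameters.
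\end{abstract}

\maketitle

\section{Introduction}

Many networks are organized in groups, and the way in which several individuals interact depends on the groups to which they belong. Community detection asks for these groups, given noisy measurements of the interactions. Two questions arise for every model: how much noise an estimator can tolerate, and how much it can tolerate if it must run in polynomial time. See \cite{Ab} for a survey.

In this paper we study the second question for the Gaussian hypergraph model of Li \cite{Li}. There are $n$ vertices in $k$ communities. Every tuple of vertices of bounded length carries a weight determined by the communities of its members, and this weight is observed with a Gaussian perturbation. The weight function is general, the communities need not have equal sizes, and the intensities of the perturbations need not be equal. Under separation assumptions, Li showed that the maximum likelihood estimation (MLE) is governed by the cost $\Delta$ of moving one vertex, with threshold $\Delta\approx 8\log n$. The MLE is an exhaustive search, however, and the model contains problems such as tensor PCA and submatrix localization, for which this threshold is believed to be out of reach of efficient algorithms. Kim, Bandeira and Goemans \cite{KBG} compared two weight functions on two equal communities, and asked whether such gaps can be classified by some notion of complexity of the signal.

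We give such a classification, up to factors $n^{o(1)}$ in the noise level. We assume that the intensities depend on a hyperedge through its communities, as in the examples of \cite{Li}, that $k=e^{o(\log n)}$, and that the labels are independent with expected community sizes at least $\log^3n$. No symmetry, balance or conditioning assumption is made, and all the parameters may vary with $n$ on unrelated scales. The computational counterpart of $\Delta$ is the quantity $\Gamma$ of Definition \ref{dgam}. If $\Gamma\geq n^{\epsilon}$, an algorithm that knows neither the weights nor the sizes recovers the communities in polynomial time. If $\Gamma\leq n^{-\epsilon}$, then under the partite hypergraph planted clique conjecture of Brennan and Bresler \cite{BB}, no polynomial-time algorithm does. Under this conjecture, therefore, an algorithm designed for one particular model never gains a power of $n$ over the general one. We do not determine constant or logarithmic factors, and we do not treat intensities that vary by large powers of $n$ among hyperedges with the same communities.

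We mention the closest earlier work. For a fixed number of communities of linear size, the exact recovery threshold is attained efficiently in the stochastic block model \cite{AS}, and in its hypergraph version outside an exceptional set of parameters \cite{ZT}. Tight reductions from planted clique and its variants are known for particular models, including submatrix detection \cite{MW}, tensor PCA \cite{BB} and the detection of one planted subtensor \cite{LZ}, and for the worst case over balanced tensor block models \cite{HLWZ}. Reductions are more difficult when recovery is harder than detection. For one hidden community, the recovery threshold was conjectured in \cite{CX} and proved for low-degree polynomials in \cite{SW}; see \cite{FS} for hypergraphs. Bresler and Jiang \cite{BJ} obtained part of the conjectured hard region by a reduction. To our knowledge, no earlier result gives the threshold for each weight function and each vector of sizes.

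Our proofs use several known ideas. The formula for $\Gamma$ is modeled on the state evolution of approximate message passing \cite{BM}. The algorithm combines Hermite polynomial messages \cite{DM,HWX}, tensor unfolding and the use of side information \cite{RM,HSS}, and diagonal thresholding \cite{JL}. The reduction uses the conversion of bits into Gaussians \cite{MW,BBH}, and two devices from \cite{BB}: applying a random linear map to a partite clique, and guessing a few clique vertices. A linear map loses too much signal on the terms that are linear in the labels. We therefore let the reduction generate these terms itself, in a bounded number of rounds, and then draw the linear map from the resulting posterior distribution.

The organization of the paper is as follows. In Section \ref{bmr}, we define the model and state the main results. In Section \ref{pre}, we establish properties of $\Delta$ and $\Gamma$. In Section \ref{alg}, we construct the algorithm. In Section \ref{hard}, we prove the hardness result. In Section \ref{exs}, we compute $\Gamma$ in examples. Appendix \ref{app} collects standard probabilistic facts.

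\section{Backgrounds and Main Results}\label{bmr}

\subsection{Gaussian model on hypergraphs}

Fix integers $1\leq s_1\leq s_2$ with $s_2\geq2$. The hyperedges are all the tuples $e=(v_1,\ldots,v_s)\in[n]^s$ with $s_1\leq s\leq s_2$. A model consists of an integer $k\geq 2$, positive numbers $n_1,\ldots,n_k$ with sum $n$, and functions
\[
\phi:\bigcup_{s=s_1}^{s_2}[k]^s\to\RR,\qquad \ol\sigma:\bigcup_{s=s_1}^{s_2}[k]^s\to(0,\infty).
\]
All of these may depend on $n$. The community assignment mapping $y:[n]\to[k]$ has independent values, with $\Pr(y(v)=a)=n_a/n$. Writing $y(e)=(y(v_1),\ldots,y(v_s))$, we observe
\[
\bK_e=\phi(y(e))+\sigma_e\bW_e,\qquad \sigma_e=\ol\sigma(y(e)),
\]
where the $\bW_e$ are i.i.d.\ standard Gaussian. As in \cite{Li}, the estimator is also given $\Sigma=(\sigma_e)$. \emph{Exact recovery} means finding the partition $\{y^{-1}(a):a\in[k]\}$ of the vertices.

Put $\psi=\phi/\ol\sigma$, and let $\psi_s\in(\RR^k)^{\otimes s}$ be its restriction to $[k]^s$. Let $X$ be the $n\times k$ matrix with $X_{va}=\mathbf 1\{y(v)=a\}$. The normalized observation $\bY=(\bK_e/\sigma_e)$ consists of the tensors
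\[
\bY_s=X^{\otimes s}\psi_s+\bW_s,\qquad s_1\leq s\leq s_2 .
\]
The \emph{slices at $v$} of such a collection are the subtensors obtained by fixing one index to be $v$.

Write $a\sim b$ if replacing $a$ by $b$ in one coordinate never changes $\ol\sigma$, and let $\sP_0$ be the resulting partition of $[k]$. When all communities are nonempty, $\Sigma$ has the same slices at $u$ and $v$ if and only if $y(u)\sim y(v)$. If $\ol\sigma$ is constant, then $\sP_0$ has one class. If all its classes are singletons, then $\Sigma$ reveals the communities; we exclude this trivial case.

\begin{assumption}\label{asm}
We have $\min_a n_a\geq\log^3n$ and $k\leq n^{c}$.
\end{assumption}

In each result below, $\epsilon\in(0,1)$ is fixed and $c=c(\epsilon,s_2)>0$ is a sufficiently small constant. In particular, $k=e^{o(\log n)}$ is allowed for every $\epsilon$.

\subsection{The two thresholds}

For a positive semidefinite matrix $B$, write $B(f)=f^{\top}Bf$. The number $\psi_s^{\top}(B_1\otimes\cdots\otimes B_s)\psi_s$ is linear and increasing in each of the positive semidefinite matrices $B_j$. We denote it by $\|\psi_s\|^2_{J;B,B'}$ when $B_j=B$ for $j\in J$ and $B_j=B'$ for $j\notin J$. For $u\in\RR^k$, define
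\[
D_Q(u)=\sum_{s=s_1}^{s_2}\sum_{j=1}^s\|\psi_s\|^2_{\{j\};\,uu^{\top},\,Q},
\qquad
\Delta=\min_{a\sim b,\ a\neq b}D_{\diag(n_1,\ldots,n_k)}(e_a-e_b).
\]
This is the quantity $\Delta$ of \cite[Section 4.3]{Li}, restricted to the pairs that $\Sigma$ does not separate. It gives the statistical threshold, up to a factor $n^{\epsilon}$, without separation assumptions.

\begin{proposition}\label{pit}
Suppose that Assumption \ref{asm} holds.
\begin{enumerate}
\item If $\Delta\geq n^{\epsilon}$, the MLE over the mappings $x$ with $|x^{-1}(a)|\geq n_a/2$ for all $a$ achieves exact recovery with probability tending to $1$.
\item If $\Delta\to0$, the success probability of every estimator tends to $0$.
\end{enumerate}
\end{proposition}

Let $\sP$ be a partition of $[k]$. For $a\in A\in\sP$, put
\[
N_A=\sum_{b\in A}n_b,\qquad \pi_a=\frac{n_a}{N_A},\qquad \kappa_a=1+\frac{n_a}{\sqrt{N_A}},\qquad \bkap=\diag(\kappa_1,\ldots,\kappa_k).
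\]
Let $U$ be the space of all $u\in\RR^k$ with $\sum_{a\in A}u_a=0$ for every $A\in\sP$.

\begin{definition}\label{dgam}
A pair $(\sP,G)$ is admissible if
\begin{enumerate}
\item $\sP$ refines $\sP_0$ and has a class with at least two elements; and
\item $G$ is a positive definite $k\times k$ matrix, block diagonal with respect to $\sP$, with $G_{aa}\leq1$ for all $a$.
\end{enumerate}
Let $\Theta(G)$ be the block diagonal matrix with entries $n_an_be^{G_{ab}}/N_A$ for $a,b\in A$, and let $Q=\Theta(G)+\bkap$. Define
\[
\Gamma=\inf_{(\sP,G)\ \mathrm{admissible}}\ \ \max_{u\in U\setminus\{0\}}\ \frac{D_Q(u)}{G(u)} .
\]
\end{definition}

An admissible pair describes a state of incomplete knowledge. The class of each vertex is known, and its community is seen through a weak Gaussian channel with Gram matrix $G$. The matrix $\Theta(G)$ measures the correlation of polynomials of these observations with the labels. The matrix $\bkap$ accounts for thresholding and spectral methods. The ratio is small when the hypergraph gives back less information than was put in.

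\subsection{Main results}

Algorithms are randomized. Real arithmetic, matrix factorizations and Gaussian sampling are treated as exact, as is customary \cite{BBH,BB}.

\begin{theorem}\label{teasy}
For each $\epsilon\in(0,1)$ there is a polynomial-time algorithm, whose only inputs are $\bK$, $\Sigma$ and $k$, with the following property. If Assumption \ref{asm} holds and $\Gamma\geq n^{\epsilon}$, it achieves exact recovery with probability $1-n^{-\omega(1)}$. The same is true for every fixed $y$ with $|y^{-1}(a)|=n_a$ for all $a$.
\end{theorem}

For the converse, consider $r$-uniform hypergraphs on a vertex set divided into $\ell$ known parts of size $m$. Under the null law, each $r$-set of vertices is a hyperedge independently with probability $1/2$. Under the planted law, one uniform vertex is also chosen in each part, and all the $r$-sets of chosen vertices are made hyperedges.

\begin{conjecture}[Partite hypergraph planted clique, see {\cite[Conjecture 2.3]{BB}}]\label{hpc}
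Fix $r\geq2$ and $\delta\in(0,1)$, and let $\ell=O(m^{1-\delta})$. For every polynomial-time test, the difference between its acceptance probabilities under the two laws tends to $0$ as $m\to\infty$.
\end{conjecture}

We use the nonuniform form of the conjecture, in which a test may have advice of polynomial length depending only on $m$. This lets it store the parameters of a model.

\begin{theorem}\label{thard}
Suppose that Conjecture \ref{hpc} and Assumption \ref{asm} hold, and that $\Gamma\leq n^{-\epsilon}$. Then for every polynomial-time algorithm, even one that knows $\phi,\ol\sigma,n_1,\ldots,n_k$, the probability of exact recovery tends to $0$.
\end{theorem}

Multiplying all the intensities by $t$ divides $\Delta$ and $\Gamma$ by $t^2$. For $k=e^{o(\log n)}$, and under Conjecture \ref{hpc}, the gap between the statistical and computational thresholds for the variance is therefore $n^{o(1)}\Delta/\Gamma$.

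\section{Properties of the Two Thresholds}\label{pre}

In this section, we prove Proposition \ref{pit} and two lemmas on admissible pairs.

We write $x\lesssim x'$ if $x\leq(k\log n)^Cx'$ for large $n$, where $C$ depends only on $\epsilon$ and $s_2$. For matrices, this refers to the positive semidefinite order. The constant $c$ is chosen last, so that each of the finitely many factors $(k\log n)^C$ is negligible against the fixed power of $n$ with which it is compared. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$. By Bernstein's inequality, w.o.p.
\begin{equation}\label{size}
\big||y^{-1}(a)|-n_a\big|\leq\sqrt{n_a}\log n=o(n_a),\qquad a\in[k].
\end{equation}

\medskip
\noindent\textbf{Proof of Proposition \ref{pit}.}
Let $\bA_x=(\psi(x(e)))_e$, and condition on (\ref{size}).

(1) The MLE minimizes $\|\bY-\bA_x\|$ over the allowed $x$ that reproduce $\Sigma$. For such an $x$, take a maximal family of disjoint pairs $\{u,v\}$ with $y(u)=y(v)$ and $x(u)\neq x(v)$, and let $j$ be its size. Outside these pairs, $x$ is a function of $y$. Hence at most $k^k(nk)^{2j}$ mappings have a given $j$, and $j=0$ only if $x$ gives the true partition.

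For each pair we have $x(u)\sim x(v)$. The slices of $\bA_y$ at $u$ and $v$ agree, while those of $\bA_x$ are at total squared distance at least $2^{-s_2}\Delta$. Each entry lies in at most $s_2$ slices, so $\|\bA_x-\bA_y\|^2\geq c_1j\Delta$ with $c_1=c_1(s_2)>0$. The MLE prefers $x$ to $y$ with probability at most $e^{-\|\bA_x-\bA_y\|^2/8}$, and $\sum_{j\geq1}k^k(nk)^{2j}e^{-c_1j\Delta/8}\to0$.

(2) Let $a,b$ attain $\Delta$, and fix $j$. Choose at random $j$ disjoint unordered pairs, each with one vertex of community $a$ and one of community $b$. Reveal the pairs and all the other labels. There remain $2^j$ equally likely mappings, with different partitions and the same $\Sigma$. Telescoping $X'^{\otimes s}-X^{\otimes s}$ one factor at a time shows that moving one vertex between $a$ and $b$ changes the mean by $O(\sqrt\Delta)$. The $2^j$ laws of $\bY$ are thus within $o(1)$ in total variation, and the success probability is at most $2^{-j}+o(1)$. Since $j$ is arbitrary, the claim follows. \hfill$\Box$
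\medskip

Fix $\sP$. For $f\in\RR^k$ and $a\in A$, put
\[
\ol f_A=\sum_{b\in A}\pi_bf_b,\qquad (\Pi f)_a=f_a-\ol f_A,\qquad V=\Pi^{\top}\bkap\,\Pi .
\]
The matrix $V$ has range $U$. If $G_{ab}=\langle h_a,h_b\rangle$ within each class, then summing over multi-indices $\alpha$ gives
\begin{equation}\label{theta}
\Theta(G)(f)=\sum_{A\in\sP}N_A\sum_{\alpha}\frac1{\alpha!}\Big(\sum_{a\in A}\pi_af_ah_a^{\alpha}\Big)^2\ \geq\ \Theta(0)(f)=\sum_{A\in\sP}N_A\ol f_A^{\,2}.
\end{equation}
For an admissible pair, $Q\preceq5\diag(n_1,\ldots,n_k)$. Taking $G=I$, and the partition that merges only a pair attaining $\Delta$, we obtain $\Gamma=O(\Delta)$.

\begin{lemma}\label{lcomp}
For every admissible pair:
\begin{enumerate}
\item $V\lesssim Q$ and $\bkap\lesssim V+\Theta(0)$;
\item $uu^{\top}\preceq\big(\sum_au_a^2/\kappa_a\big)V$ for $u\in U$;
\item $VGV\lesssim Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
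Since $\sum_{a\in A}\kappa_a\leq k+\sqrt{N_A}$, we have $\bkap(f-\Pi f)\lesssim\Theta(0)(f)$, which gives (1). Part (2) follows from $\langle u,f\rangle=\langle u,\Pi f\rangle$ and the Cauchy--Schwarz inequality.

For (3), write $Vf=\Pi^{\top}\Pi f+g$, where $g_a=\sqrt{N_A}\,\pi_a(f_a-\ol f_A)$. We have $G(\Pi^{\top}\Pi f)\lesssim|f|^2\leq Q(f)$. Since $|h_a|\leq1$, the terms of (\ref{theta}) with $|\alpha|\leq1$ give
\[
G(g)=\sum_AN_A\Big|\sum_{a\in A}\pi_af_ah_a-\ol f_A\sum_{a\in A}\pi_ah_a\Big|^2\leq2\,\Theta(G)(f).\qedhere
\]
\end{proof}

The next lemma shows that a small ratio in Definition \ref{dgam} also controls all the terms of order at least two.

\begin{lemma}\label{lpair}
Let $(\sP,G)$ be admissible, with $D_Q(u)\leq\eta\,G(u)$ for all $u\in U$. Then $\|\psi_s\|^2_{J;V,Q}\lesssim\eta$ whenever $|J|\geq2$.
\end{lemma}

\begin{proof}
Since $V\lesssim Q$, we may assume that $J=\{i,j\}$. Let $(b_p)$ be an orthonormal eigenbasis of $V^{1/2}GV^{1/2}$ on $U$, with eigenvalues $z_p>0$, and let $u_p=V^{1/2}b_p\in U$. Then
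\[
V=\sum_pu_pu_p^{\top},\qquad G(u_p)=z_p,\qquad \sum_pz_pu_pu_p^{\top}=VGV\lesssim Q .
\]
Let $\theta_{pq}$ be the squared norm of $\psi_s$ with $u_pu_p^{\top}$ in position $i$, $u_qu_q^{\top}$ in position $j$, and $Q$ elsewhere. Then
\[
z_q\theta_{pq}\lesssim D_Q(u_p)\leq\eta z_p,\qquad z_p\theta_{pq}\lesssim D_Q(u_q)\leq\eta z_q .
\]
One of these gives $\theta_{pq}\lesssim\eta$. The lemma follows by summing over $p$ and $q$.
\end{proof}

\section{Community Detection in Polynomial Time}\label{alg}

In this section, we prove Theorem \ref{teasy}.

It suffices to treat a fixed $y$ with $|y^{-1}(a)|=n_a$ and $\Gamma\gtrsim n^{\epsilon}$. Indeed, by (\ref{theta}), $\Theta(G)(f)=\sum_AN_A^{-1}|\sum_{a\in A}n_af_a\rho_a|^2$ for vectors $\rho_a$ of norm at most $\sqrt e$. Under (\ref{size}), replacing the expected sizes by the actual ones changes each inner sum by $O(\sqrt{N_A}\,|f|\log n)$. Since $\bkap\succeq I$, this changes $Q$, and hence $\Gamma$, by a factor $\lesssim1$.

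Put
\[
\delta=\frac{\epsilon}{s_2+1},\qquad d_0=\Big\lceil\frac2\delta\Big\rceil,\qquad t_0=\Big\lceil\frac{2k}\delta\Big\rceil .
\]
The algorithm uses at most $k^C$ independent copies of $\bY$. They are supplied by Lemma \ref{lgau}(1), at the price of dividing $\psi$ by $k^{C/2}$. We keep the notation $\psi$, and still have $\Gamma\gtrsim n^{\epsilon}$. Each operation below uses a fresh copy, and is analyzed conditionally on the past.

The algorithm maintains a partition of the vertices into sets $S_A=y^{-1}(A)$, $A\in\sP$. It starts from $\sP_0$, using $\Sigma$. It knows the sets $S_A$, but not the classes $A$.

\subsection{Splitting a class}

A vector $z\in\RR^{S_A}$ is a \emph{score} with profile $(c_a)_{a\in A}$ if $|z_v-c_{y(v)}|\leq\log n$ for all $v$. It has a \emph{gap} if two consecutive sorted entries differ by more than $2\log n$. Splitting $S_A$ at a gap never divides a community. A gap exists if the range $\max_ac_a-\min_ac_a$ exceeds $4k\log n$.

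\begin{lemma}\label{lsplit}
Let $2\leq d\leq s_2$ and $A_1,\ldots,A_d\in\sP$. Let $\chi:A_1\times\cdots\times A_d\to\RR$ satisfy $\sum_{a_i}n_{a_i}\chi(a)=0$ for each $i$. Suppose that we have four independent copies of the tensor $\bT$ on $S_{A_1}\times\cdots\times S_{A_d}$ with mean $\chi(y(v_1),\ldots,y(v_d))$ and standard Gaussian noise. In polynomial time, we can compute $O(1)$ vectors such that w.o.p.\ all of them are scores, and one of them has a gap if
\begin{equation}\label{energy}
\sum_a\chi(a)^2\kappa_{a_1}\cdots\kappa_{a_d}\geq n^{\delta}.
\end{equation}
\end{lemma}

\begin{proof}
For $I\subseteq[d]$, put
\[
N_I'=\prod_{j\notin I}N_{A_j},\qquad \Lambda_I(a_I)=\sum_{a_{I^c}}\chi(a)^2\prod_{j\notin I}n_{a_j},\qquad E_I=\max_{a_I}\frac{\Lambda_I(a_I)}{\sqrt{N_I'}} .
\]
We compute vectors of two kinds.

First, for $i\in I$ and $v\in S_{A_i}$, let $z_v$ be the largest Euclidean norm of a subtensor of $\bT$ obtained by fixing the indices in $I$, with $v_i=v$. By Lemma \ref{lconc}(1), this is a score with profile $c_b=\max_{a_I:\,a_i=b}(N_I'+\Lambda_I(a_I))^{1/2}$.

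Second, order the indices so that $N=N_{A_1}$ is smallest. View the copies as $N\times N'$ matrices $\bT_1,\ldots,\bT_4$ with mean $B$, where $N\leq N'$. Let $p$ be a top left singular unit vector of $\bT_1\bT_2^{\top}$, and let $q=\bT_3^{\top}p$. Then $\bT_4q/|q|$ is a score, with profile given by $Bq/|q|$.

Now assume (\ref{energy}), and choose $I$ maximizing $(4k)^{-|I|}E_I$. Expanding the product in (\ref{energy}) gives $\sum_I\sum_{a_I}\Lambda_I(a_I)/\sqrt{N'_I}\geq n^\delta$, so $E_I\gtrsim n^{\delta}$.

Suppose that $I\neq\emptyset$. Take $i\in I$, and let $b$ be a largest community in $A_i$. Since $n_b\geq N_{A_i}/k$, every $a_I$ with $a_i=b$ satisfies
\[
\Lambda_I(a_I)/\sqrt{N_I'}\leq kE_{I\setminus\{i\}}\leq E_I/4 .
\]
With $\Lambda=E_I\sqrt{N_I'}$, the range of the first profile is thus at least
\[
\sqrt{N_I'+\Lambda}-\sqrt{N_I'+\Lambda/4}\geq\frac{3E_I}{8\sqrt{1+E_I}}\gtrsim n^{\delta/2}.
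\]

Suppose that $I=\emptyset$. Then $\Lambda=\|B\|_F^2\gtrsim n^{\delta}\sqrt{NN'}$. Also $\|B\|^2\geq\Lambda/k$, because $B$ has rank at most $k$. By Lemma \ref{lconc}(2),
\[
\|\bT_1\bT_2^{\top}-BB^{\top}\|\lesssim\sqrt{\Lambda N}+\sqrt{NN'},
\]
and so this error is $o(\|B\|^2)$. Hence $|BB^{\top}p|\geq\|B\|^2/2$ and $|B^{\top}p|\geq\|B\|/2$. As $q$ is $B^{\top}p$ plus standard noise, w.o.p.\ $\langle p,Bq\rangle\gtrsim\Lambda$ and $|q|^2\lesssim\Lambda+N'$. Therefore
\[
\max_v\frac{(Bq)_v^2}{|q|^2}\gtrsim\frac{\Lambda^2}{N(\Lambda+N')}\gtrsim n^{\delta}.
\]
The entries of $Bq$ sum to zero, so the range of the second profile is $\gtrsim n^{\delta/2}$.
\end{proof}

\subsection{The algorithm}

Let $\sW$ be a list of unit vectors in $\RR^n$. A \emph{probe} from $\sW$ is specified by $s$, a nonempty $J\subseteq[s]$, classes $A_j$ for $j\in J$, and vectors $w_j\in\sW$ for $j\notin J$. Its order is $|J|$. To sample it, contract a fresh copy of $\bY_s$ with the $w_j$ and restrict to $\prod_{j\in J}S_{A_j}$. Then project each index onto the vectors with zero sum, and add new standard noise in the discarded directions. The result has standard Gaussian noise and mean $\chi(y(v_J))$, where $\chi$ is obtained from $\psi_s$ by contracting with $X^{\top}w_j$ for $j\notin J$ and applying $\Pi$ for $j\in J$.

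A \emph{stage} starts with $\sW_0=\{\mathbf 1_{S_A}/\sqrt{N_A}:A\in\sP\}$. It performs the following round for $t=0,\ldots,t_0$.
\begin{enumerate}
\item Sample all the probes from $\sW_t$. A probe of order one is itself a score. For the others, compute the scores of Lemma \ref{lsplit}. If some score has a gap, split its set there and end the stage.
\item For each $A$, let $H$ be the matrix, with rows indexed by $S_A$, whose columns are the means of the probes of order one on $S_A$. Add zero columns if there are fewer than $k$. Sample three noisy copies $H^{(1)},H^{(2)},H^{(3)}$. Let the columns of $O$ be the top $k$ right singular vectors of $H^{(1)\top}H^{(2)}$, and let $\xi_v\in\RR^k$ be row $v$ of $H^{(3)}O$.
\item Obtain $\sW_{t+1}$ from $\sW_t$ by appending, for each $A$ and each multi-index with $|\alpha|\leq d_0$, the normalization of the vector $(\mathbf 1\{v\in S_A\}\,\mathrm{He}_{\alpha}(\xi_v))_v$.
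\end{enumerate}
Here $\mathrm{He}_{\alpha}$ is the Hermite polynomial with $\EE\,\mathrm{He}_{\alpha}(h+g)=h^{\alpha}$ for a standard Gaussian vector $g$. The algorithm runs stages until it has $k$ sets or a stage makes no split.

Because of the compression in step (2), $|\sW_t|\leq k+tk(k+1)^{d_0}$. The total number of probes is thus at most $k^C$, and the running time is polynomial.

\medskip
\noindent\textbf{Proof of Theorem \ref{teasy}.}
W.o.p.\ no community is ever divided. It remains to show that, w.o.p., a stage makes a split whenever $\sP$ has a class with at least two elements. Suppose that it makes none. Define
\[
R_t=\sum_{w\in\sW_t}(X^{\top}w)(X^{\top}w)^{\top}.
\]
These matrices increase from $R_0=\Theta(0)$, and $I\preceq R_t+\bkap\preceq n^2I$. So for some $t\leq t_0$ we have $\det(R_{t+1}+\bkap)\leq n^{\delta}\det(R_t+\bkap)$. By monotonicity and Lemma \ref{lcomp}(1),
\begin{equation}\label{stall}
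R_{t+1}+\bkap\preceq n^{\delta}(R_t+\bkap)\lesssim n^{\delta}(R_t+V).
\end{equation}
The estimates below hold w.o.p.\ in every round, and we apply them in this one.

\emph{Step 1: an admissible pair.}
For $a\in A$, let $H_a$ be the common row of $H$ on community $a$. Put $h_a=O^{\top}H_a$ and $H_a^{\perp}=H_a-Oh_a$. The columns of $H$ sum to zero and no probe has a gap, so $|H_a|\lesssim1$. It follows that $\|H^{(1)\top}H^{(2)}-H^{\top}H\|\lesssim\sqrt{N_A}$. Since $H$ has rank at most $k$, the same bound holds for the $(k+1)$th singular value of $H^{(1)\top}H^{(2)}$, and hence for $\|H^{\top}H(I-OO^{\top})\|$. Taking a trace gives $\sum_{a\in A}n_a|H_a^{\perp}|^2\lesssim\sqrt{N_A}$. Therefore $\kappa_a|H_a^{\perp}|^2\lesssim1$.

Let $G'$ be block diagonal with entries $n^{-\delta}\langle h_a,h_b\rangle$, and put $G=G'+\frac12\bkap^{-1}$. Then $(\sP,G)$ is admissible for large $n$. For $u\in U$,
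\begin{equation}\label{lin}
D_{R_t}(u)=\Big|\sum_au_aH_a\Big|^2\lesssim\sum_A\Big|\sum_{a\in A}u_ah_a\Big|^2+\sum_a\frac{u_a^2}{\kappa_a}\lesssim n^{\delta}G(u).
\end{equation}

\emph{Step 2: the new vectors dominate $Q$.}
Only the diagonals of $\Theta(G)$ and $\Theta(G')$ differ, and they differ by at most $e\,n_a^2/(N_A\kappa_a)\leq e\kappa_a$. So $Q\preceq\Theta(G')+4\bkap$. We have $n^{-\delta}|h_a|^2\leq n^{-\delta/2}$, so the terms of degree $j$ in (\ref{theta}) for $G'$ add up to at most $n^{1-\delta j/2}|f|^2/j!$. Those with $j>d_0$ therefore contribute at most $|f|^2$.

Let $|\alpha|\leq d_0$, and let $w$ be the corresponding vector in step (3), before normalization. The $\xi_v$ are independent, with mean $h_{y(v)}$ and identity covariance. By Lemma \ref{lconc}(3), $|w|^2\lesssim N_A$ and $|(X^{\top}w)_a-n_ah_a^{\alpha}|\lesssim\sqrt{n_a}$ for $a\in A$. Hence
\[
N_A\Big(\sum_{a\in A}\pi_af_ah_a^{\alpha}\Big)^2\lesssim\frac{\langle X^{\top}w,f\rangle^2}{|w|^2}+|f|^2 .
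\]
Summing over $A$ and $\alpha$, and using (\ref{stall}), we obtain
\begin{equation}\label{dom}
Q\lesssim R_{t+1}+\bkap\lesssim n^{\delta}(R_t+V).
\end{equation}

\emph{Step 3: a large probe.}
By Definition \ref{dgam}, there is $u\in U$ with $G(u)=1$ and $D_Q(u)\gtrsim n^{\epsilon}$. By (\ref{dom}),
\[
D_{R_t+V}(u)\gtrsim n^{\epsilon-(s_2-1)\delta}=n^{2\delta}.
\]
Expand the tensor powers of $R_t+V$. By (\ref{lin}), the terms without a factor $V$ contribute $\lesssim n^{\delta}$. So some term with a factor $V$ is $\gtrsim n^{2\delta}$. By Lemma \ref{lcomp}(2), $uu^{\top}\preceq2V$. Hence $\|\psi_s\|^2_{J;V,R_t}\gtrsim n^{2\delta}$ for some $s$ and some $J$ with $|J|\geq2$.

This quantity is the sum of the left side of (\ref{energy}) over the probes from $\sW_t$ with these $s$ and $J$. There are $\lesssim1$ of them, so one satisfies (\ref{energy}). By Lemma \ref{lsplit}, it gave a gap in round $t$, a contradiction. \hfill$\Box$

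\section{Hardness of Community Detection}\label{hard}

In this section, we prove Theorem \ref{thard}. Put $\eta=2n^{-\epsilon}$, and fix an admissible pair with
\begin{equation}\label{bar}
D_Q(u)\leq\eta\,G(u),\qquad u\in U .
\end{equation}
Write $G_{ab}=\langle h_a,h_b\rangle$ with $h_a\in\RR^k$ and $|h_a|\leq1$. In this section, $\delta=\epsilon/(4s_2)$ and $T=\lceil2/\epsilon\rceil$.

\subsection{Revealing the linear terms}\label{leak}

Sample $y$ from the model. Let $\sF_0$ be generated by the sets $S_A=y^{-1}(A)$, $A\in\sP$. These sets determine $\Sigma$, and w.o.p.\ $|S_A|\leq2N_A$. We define $\sF_1\subseteq\cdots\subseteq\sF_T$ recursively. Given $\sF_t$, put $M_t=\EE[X\mid\sF_t]$, and for an $n\times k$ matrix $Z$ put
\[
\sL_t^{s,j}(Z)=\big(M_t^{\otimes(j-1)}\otimes Z\otimes M_t^{\otimes(s-j)}\big)\psi_s,\qquad \sL_{-1}^{s,j}=0 .
\]
Let $\tau^2=1/(2Ts_2)$. We obtain $\sF_t$ from $\sF_{t-1}$ by revealing, for all $s$ and $j\in[s]$,
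\begin{equation}\label{xi}
\xi_t^{s,j}=\big(\sL_{t-1}^{s,j}-\sL_{t-2}^{s,j}\big)(X)+\tau\bW_t^{s,j}.
\end{equation}
Here the $\bW_t^{s,j}$ are standard Gaussian tensors, independent of each other and of $y$.

Collect into one vector $\xi_{t,v}$ the entries of all the $\xi_t^{s,j}/\tau$ whose $j$th index is $v$. Then $\xi_{t,v}=b^t_{y(v)}+g_{t,v}$, where $b_1^t,\ldots,b_k^t$ are $\sF_{t-1}$-measurable and the $g_{t,v}$ are independent standard Gaussian vectors. The likelihood therefore factors over the vertices. Given $\sF_t$, the labels are independent, their laws are the rows of $M_t$, and Bayes' rule computes $M_t$ in polynomial time. The same formula defines the vectors $b_a^{T+1}$.

\begin{lemma}\label{lcontr}
W.o.p.\ the following hold for all $f\in\RR^k$ and $u\in U$:
\begin{align}
|M_tf|^2&\lesssim Q(f),&&0\leq t\leq T,\label{c1}\\
\Big|\sum_au_ab_a^t\Big|^2&\lesssim\eta^tG(u),&&1\leq t\leq T+1,\label{c2}\\
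|(M_t-M_{t-1})f|^2&\lesssim\eta^tQ(f),&&1\leq t\leq T.\label{c3}
\end{align}
Moreover, $(M_T)_{va}\leq1.1\,\pi_a$ for all $v$ and $a$.
\end{lemma}

\begin{proof}
We use induction on $t$; the number of steps is bounded. We have $|M_0f|^2\leq2\Theta(0)(f)$, so (\ref{c1}) follows from (\ref{c3}).

For $t=1$, the left side of (\ref{c2}) is $\tau^{-2}D_{M_0^{\top}M_0}(u)\lesssim D_Q(u)$. For $t\geq2$, telescope $M_{t-1}^{\otimes(s-1)}-M_{t-2}^{\otimes(s-1)}$ one factor at a time. By (\ref{c1}) and (\ref{c3}) at earlier times, the left side of (\ref{c2}) is $\lesssim\eta^{t-1}D_Q(u)$. In both cases (\ref{bar}) gives (\ref{c2}).

It remains to deduce (\ref{c3}) at time $t$ from (\ref{c2}) up to time $t$. Fix $A\in\sP$, $o\in A$ and $v\in S_A$. By (\ref{c2}), there is a linear map $B_t$ on $\RR^k$ with
\[
b_a^t-b_o^t=B_t(h_a-h_o)\quad(a\in A),\qquad \|B_t\|^2\lesssim\eta^t .
\]
Bayes' rule gives $(M_t)_{va}=(M_{t-1})_{va}e^{q_t(h_a)}$, where
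\[
q_t(z)=(\xi_{t,v}-b_o^t)^{\top}B_t(z-h_o)-\tfrac12(z-h_o)^{\top}B_t^{\top}B_t(z-h_o)-c_t
\]
and $c_t$ is a normalizing constant. W.o.p.\ $|B_t^{\top}g_{t,v}|\lesssim\eta^{t/2}$, and then $|c_t|\lesssim\eta^{t/2}$ too. Hence
\[
|q_t(z)|\leq\beta_t(1+|z|^2)\quad\text{for all }z\in\mathbb C^k,\qquad \beta_t\lesssim\eta^{t/2}.
\]
The sum $\beta=\beta_1+\cdots+\beta_t$ satisfies $k\beta\to0$. In particular $(M_t)_{va}\leq e^{2\beta}\pi_a\leq1.1\,\pi_a$.

Now $(M_t-M_{t-1})_{va}=\pi_aF(h_a)$ for the entire function
\[
F=e^{q_1+\cdots+q_{t-1}}(e^{q_t}-1)=\sum_{\alpha}F_{\alpha}z^{\alpha},\qquad |F(z)|\leq\beta_t(1+|z|^2)e^{\beta(1+|z|^2)} .
\]
If $\zeta$ is a standard complex Gaussian vector in $\mathbb C^k$, the monomials $\zeta^{\alpha}$ are orthogonal with squared norms $\alpha!$. So $\sum_{\alpha}\alpha!F_{\alpha}^2=\EE|F(\zeta)|^2=O(k^2\beta_t^2)\lesssim\eta^t$. By the Cauchy--Schwarz inequality,
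\[
\Big(\sum_{a\in A}\pi_af_aF(h_a)\Big)^2\lesssim\eta^t\sum_{\alpha}\frac1{\alpha!}\Big(\sum_{a\in A}\pi_af_ah_a^{\alpha}\Big)^2 .
\]
Summing over $v$ and using (\ref{theta}), we obtain (\ref{c3}).
\end{proof}

Put $M=M_T$ and $\ol X=X-M$. Let $\sH_s(\ol X)$ be the sum of the terms in the expansion of $(M+\ol X)^{\otimes s}\psi_s$ that have at least two factors $\ol X$. Define the $\sF_T$-measurable tensor $\bY_s^0$ and the variance $\nu_s^2$ by
\[
\bY_s^0=M^{\otimes s}\psi_s+\sum_{j=1}^s\Big(\sum_{t=1}^T\xi_t^{s,j}-\sL_{T-1}^{s,j}(M)\Big),\qquad \nu_s^2=1-sT\tau^2\geq\frac12 .
\]
We drop the index $s$ for the collection over all $s$, and regard $\nu$ as a diagonal matrix.

\begin{lemma}\label{lsim}
Let $\bW'$ be independent standard Gaussian noise. The law of $(y,\bY^0+\sH(\ol X)+\nu\bW')$ is within $o(1)$ of the law of $(y,\bY)$ in total variation.
\end{lemma}

\begin{proof}
The sum of (\ref{xi}) over $t$ telescopes, and we find
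\[
\bY_s^0+\sH_s(\ol X)=X^{\otimes s}\psi_s+\tau\sum_{t,j}\bW_t^{s,j}-\sum_j\big(\sL_T^{s,j}-\sL_{T-1}^{s,j}\big)(\ol X).
\]
Each row $u$ of $\ol X$ lies in $U$ and has $G(u)\leq4$. By (\ref{c2}) at time $T+1$, the last sum w.o.p.\ has squared norm $\lesssim n\eta^{T+1}$, and so its norm is $o(1)$. In the presence of $\nu\bW'$, deleting it changes the law by $o(1)$. The remaining noise is standard Gaussian and independent of $y$.
\end{proof}

\subsection{Generating the other terms from a clique}\label{code}

Put
\[
m=\lfloor n^{\delta}\rfloor,\qquad L=\lfloor m^{1-\delta}\rfloor,\qquad r=s_2\lceil1/\delta\rceil .
\]
We use the problem of Conjecture \ref{hpc} with $L+r$ parts. The first $L$ parts form the set $[L]\times[m]$, and the other $r$ are reserved. Under the planted law, let $\mathcal S=\{(l,x_l):l\in[L]\}$ be the clique vertices in the first $L$ parts.

For $A\in\sP$, let $t_A\geq0$ be the largest integer with $m^{t_A}\leq\sqrt{N_A}$. Put $m_A=m^{t_A}$ and $L_A=L^{t_A}$. For large $n$,
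\begin{equation}\label{blocks}
t_A\leq1/\delta,\qquad m_A\leq\sqrt{N_A},\qquad N_A/L_A\leq n^{2\delta}\sqrt{N_A}.
\end{equation}
Divide $S_A$ as evenly as possible into $L_A$ blocks, indexed by $\mathbf l\in[L]^{t_A}$. For each $v\in S_A$ and $\mathbf i\in[m]^{t_A}$, draw an independent label $\lambda(v,\mathbf i)$ from row $v$ of $M$. For $v$ in block $\mathbf l$, define
\[
y'(v)=\lambda\big(v,(x_{l_1},\ldots,x_{l_{t_A}})\big).
\]
Given $\sF_T$, the mapping $y'$ has exactly the same law as $y$. Let $X'$ be its matrix.

Let $\omega$ be the vector with coordinates $\omega_B=\mathbf 1\{B\subseteq\mathcal S\}$, indexed by the sets $B\subseteq[L]\times[m]$ with $0\leq|B|\leq r$.

\begin{lemma}\label{lmap}
There is a linear map $\sT$, computable in polynomial time from $M$ and $\lambda$, such that $\sH(X'-M)=\sT\omega$ for every $\mathcal S$. W.o.p.\ $\|\sT\|^2\lesssim n^{-\epsilon/2}$.
\end{lemma}

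\begin{proof}
For $f\in\RR^k$, define a matrix $C_f$ with rows indexed by $[n]$ and columns by the triples $(A,\mathbf l,\mathbf i)$. Its entry is $f_{\lambda(v,\mathbf i)}-(Mf)_v$ if $v$ is in block $\mathbf l$ of $S_A$, and $0$ otherwise. Let $\omega'$ be the indicator vector of the triples for which all the $(l_j,i_j)$ are in $\mathcal S$. Then $(X'-M)f=C_f\omega'$.

The matrix $C_f$ is linear in $f$, and $C_f=C_{\Pi f}$. For $a\in A$, the matrix $C_{e_a}$ is block diagonal. On the event of Lemma \ref{lcontr}, its blocks have independent centered entries in $[-1,1]$, with variance at most $1.1\,\pi_a$. By Lemma \ref{lconc}(4) and (\ref{blocks}),
\[
\|C_{e_a}\|^2\lesssim1+\pi_a(m_A+N_A/L_A)\lesssim n^{2\delta}\kappa_a .
\]
Therefore $\|C_f\|^2\lesssim n^{2\delta}V(f)$ for all $f$.

The term of $\sH_s$ with factors $X'-M$ in the positions $J$ equals $\sT_{s,J}\,\omega'^{\otimes|J|}$, where
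\[
\sT_{s,J}=\sum_{a\in[k]^s}\psi_s(a)\bigotimes_{j\in J}C_{e_{a_j}}\otimes\bigotimes_{j\notin J}Me_{a_j}.
\]
Expand $\psi_s$ instead in an orthonormal eigenbasis of $V$ in the positions $J$, and of $Q$ in the other positions. There are $k^s$ terms. The triangle and Cauchy--Schwarz inequalities, (\ref{c1}) and Lemma \ref{lpair} give
\[
\|\sT_{s,J}\|^2\lesssim n^{2\delta s_2}\|\psi_s\|^2_{J;V,Q}\lesssim n^{2\delta s_2}\eta\lesssim n^{-\epsilon/2}.
\]
Finally, each coordinate of $\omega'^{\otimes|J|}$ is one of the $\omega_B$, and each $B$ occurs $O(k^s)$ times. So $\omega'^{\otimes|J|}$ is the image of $\omega$ under a fixed linear map of norm $\lesssim1$. The lemma follows by summing over $s$ and $J$.
\end{proof}

\medskip
\noindent\textbf{Proof of Theorem \ref{thard}.}
Suppose that a polynomial-time algorithm succeeds with probability at least $p_0>0$ for infinitely many $n$. We consider only these $n$.

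\emph{Step 1: a large hidden community.}
Choose a largest community $o_A$ in each class $A$. Suppose that all the other communities have $n_a<n^{2\delta}$. Then
\[
\sum_an_af_a^2\leq\Theta(0)(f)+\sum_A\sum_{a\in A}n_a(f_a-f_{o_A})^2\lesssim n^{2\delta}Q(f).
\]
By (\ref{bar}), $\Delta\lesssim n^{2\delta s_2}\eta$, and so $\Delta\to0$. By Proposition \ref{pit}(2), this happens for only finitely many of our $n$. We may thus fix $a\in A\in\sP$ with $n_a\geq n^{2\delta}$ and $\pi_a\leq1/2$. In particular $t_A\geq1$.

\emph{Step 2: the test.}
Given a hypergraph on $L+r$ parts, the test generates $\sF_T$ and $\lambda$ as above, and computes $\Sigma$, $\bY^0$ and $\sT$. It then does the following for each of the $m^r$ ways to guess vertices $w_1,\ldots,w_r$, one from each reserved part.

For each index $B$ of $\omega$, read the bit recording whether $B\cup\{w_1,\ldots,w_{r-|B|}\}$ is a hyperedge. These $r$-sets are distinct. Apply Lemma \ref{lgau}(2) to each bit, with $\mu=\log^{-2}n$, to obtain a real vector $\zeta$. If $\|\sT\|\leq\mu/2$, set
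\[
\bY'=\bY^0+\mu^{-1}\sT\zeta+\big(\nu^2-\mu^{-2}\sT\sT^{\top}\big)^{1/2}\bW'.
\]
Otherwise set $\bY'=\bY^0+\nu\bW'$. Run the algorithm on $(\sigma_e\bY'_e)_e$ and $\Sigma$.

Call $F\subseteq S_A$ \emph{consistent} if $|F|\geq n_a/2$ and, for every block of $S_A$, there is an $\mathbf i$ such that $\lambda(v,\mathbf i)=a$ for all $v\in F$ in that block. The test accepts if, for some guess, some part of the output partition is consistent. Its running time is polynomial in $n$, and hence in $m$.

\emph{Step 3: the planted law.}
Consider the correct guess, and condition on $\mathcal S$, $\sF_T$ and $\lambda$. The bit for $B$ is $1$ if $B\subseteq\mathcal S$, and the other bits are independent and fair. So $\zeta$ is within $o(1)$ of $\mathcal N(\mu\omega,I)$ in total variation. By Lemma \ref{lmap}, $\bY'$ has the law of $\bY^0+\sH(X'-M)+\nu\bW'$, up to an error $o(1)$. Since $y'$ and $y$ have the same law given $\sF_T$, Lemma \ref{lsim} shows that $(y',\bY')$ is within $o(1)$ of a sample of the model.

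The algorithm thus outputs the part $y'^{-1}(a)$ with probability at least $p_0-o(1)$. By (\ref{size}), this part is w.o.p.\ consistent. So the test accepts with probability at least $p_0-o(1)$.

\emph{Step 4: the null law.}
For each guess, $\zeta$ is standard Gaussian. Given $\sF_T$ and $\lambda$, the law of $\bY'$ is then $\mathcal N(\bY^0,\nu^2)$. So the output is independent of $\lambda$ given $\sF_T$. On the event that $M_{va}\leq1.1\,\pi_a$ for all $v$, a fixed set $F$ with $|F|\geq n_a/2$ is consistent with probability at most
\[
m_A^{\min(|F|,L_A)}(1.1\,\pi_a)^{|F|}.
\]
If $|F|\geq L_A\log^2n$, this is at most $(0.55\,e^{1/\log n})^{|F|}$. Otherwise $n_a\leq2L_A\log^2n$, and since $t_A\geq1$,
\[
m_A\pi_a\leq2\log^2n\cdot\frac{m_AL_A}{N_A}\leq2\log^2n\cdot\frac Lm\to0 .
\]
In both cases the probability is at most $0.6^{n_a/2}$ for large $n$. By a union bound over the parts and the guesses, the test accepts with probability $o(1)$.

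Steps 3 and 4 contradict Conjecture \ref{hpc}. \hfill$\Box$

\section{Examples of Theorems \ref{teasy} and \ref{thard}}\label{exs}

In this section $\ol\sigma$ is a constant $\sigma$, which may depend on $n$. The symbol $\asymp$ denotes equality up to constant factors.

\begin{example}
Take the weight function used in \cite{Li}: $\phi(b_1,\ldots,b_s)=2^s$ if $b_1=\cdots=b_s$, and $0$ otherwise. Let $n_1\geq\cdots\geq n_k$ and $s=s_2$. We claim that
\[
\Gamma\lesssim\Delta\lesssim n_{k-1}^{s-1}/\sigma^2\lesssim\Gamma .
\]
Thus for $k=e^{o(\log n)}$ there is no polynomial gap, however unequal the sizes allowed by Assumption \ref{asm}.

Only the last inequality needs an argument. Let $(\sP,G)$ be admissible with maximal ratio $\eta$. Take a class $A$ with at least two elements, a largest community $a\in A$, and another $b\in A$. Then $n_a\geq n_{k-1}$. Put $u=e_a-e_b$, and let $\mathbf n$ be the vector of sizes restricted to $A$, so that $Q\succeq\mathbf n\mathbf n^{\top}/N_A$. If $n_b\leq n_a/2$, then
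\[
4\sigma^2\eta\geq\sigma^2D_Q(u)\geq(n_a^{s-1}-n_b^{s-1})^2/N_A^{s-1}\gtrsim n_a^{s-1}.
\]
Otherwise $V\gtrsim\sqrt{n_a}\,uu^{\top}$ by Lemma \ref{lcomp}(2), and Lemma \ref{lpair} gives
\[
\sigma^2\eta\gtrsim n_a(n_a^{s-2}+n_b^{s-2})^2/N_A^{s-2}\gtrsim n_a^{s-1}.
\]
\end{example}

\begin{example}
Let $k=2$ and $s_1=s_2=s$, and let $\phi$ be the indicator of $(1,\ldots,1)$. Then $D_Q(e_1-e_2)=sQ_{11}^{s-1}/\sigma^2$ and $Q_{11}\asymp1+n_1^2/n$. Hence
\[
\Gamma\asymp(1+n_1^2/n)^{s-1}/\sigma^2,\qquad \Delta\asymp n_1^{s-1}/\sigma^2 .
\]
This is the recovery threshold predicted in \cite{CX,LZ}. For $s=2$, Theorem \ref{thard} covers a larger region than \cite{BJ}, but it assumes the clique conjecture for hypergraphs and not only for graphs.
\end{example}

\begin{example}
Take two communities, named $\pm1$, each of expected size $n/2$. Write $\psi_s(b)=\sum_{J\subseteq[s]}\widehat\psi_s(J)\prod_{j\in J}b_j$. Let $u=e_+-e_-$ and $g=G(u)\in(0,4)$. By (\ref{theta}),
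\[
Q(\alpha\mathbf 1+\beta u)\asymp\alpha^2n+\beta^2(\sqrt n+ng).
\]
Substituting in Definition \ref{dgam}, we obtain
\[
\Gamma\asymp\min_{n^{-1/2}\leq g\leq1}\ \sum_{s}\sum_{J\neq\emptyset}\widehat\psi_s(J)^2\,n^{s-1}g^{|J|-2},
\]
while $\Delta$ has the order of the same sum at $g=1$.

For a fixed nonconstant $\phi$ of one arity $s$, this gives $\sigma^2\Gamma\asymp n^{s-\max(d,2)/2}$, where $d$ is the smallest positive degree of a nonzero Fourier coefficient. Different arities can help each other. The weights $b_1+b_2+b_3$ on triples and $b_1b_2b_3b_4$ on quadruples each give $\sigma^2\Gamma\asymp n^2$ when used alone. Together they give $\sigma^2\Gamma\asymp n^{7/3}$, attained at $g=n^{-1/3}$, while $\sigma^2\Delta\asymp n^3$.
\end{example}

\appendix

\section{Estimates and Transformations of Random Variables}\label{app}

All dimensions in this appendix are at most polynomial in $n$.

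\begin{lemma}\label{lconc}
Each of the following holds w.o.p.
\begin{enumerate}
\item If $g\in\RR^N$ is standard Gaussian and $b$ is fixed, then $|\langle b,g\rangle|\leq|b|\log n$ and $\big||b+g|-\sqrt{N+|b|^2}\big|\leq\log n$.
\item If $W$ is a standard Gaussian $N\times N'$ matrix and $B$ is a fixed matrix of the same shape, then $\|W\|\leq\sqrt N+\sqrt{N'}+\log n$ and $\|BW^{\top}\|\leq\|B\|(2\sqrt N+\log n)$.
\item A polynomial of bounded degree $d$ in independent Gaussians is within $\log^dn$ standard deviations of its mean.
\item An $N\times N'$ matrix with independent centered entries in $[-1,1]$, of variance at most $\rho$, has norm $O(\sqrt{\rho(N+N')}\log n+\log^2n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) is Gaussian concentration for $1$-Lipschitz functions, together with $\mathrm{Var}|b+g|\leq1$. The first bound in (2) is \cite[Corollary 5.35]{Ve}, and the second follows by restricting $W$ to the row space of $B$. Part (3) is \cite[Theorem 6.7]{Ja}. Part (4) is the matrix Bernstein inequality \cite[Theorem 1.6]{Tr}.
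\end{proof}

The next lemma is a form of the cloning and rejection kernels of \cite{MW,BBH}.

\begin{lemma}\label{lgau}
\begin{enumerate}
\item From one sample of $\mathcal N(b,I)$, with $b$ unknown, one can generate $j$ independent samples of $\mathcal N(b/\sqrt j,I)$.
\item Let $\mu=\log^{-2}n$. For large $n$, there is an efficient random map from $\{0,1\}$ to $\RR$ that sends a fair bit to $\mathcal N(0,1)$, and sends $1$ to a law within $n^{-\omega(1)}$ of $\mathcal N(\mu,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), append $j-1$ independent standard Gaussian vectors, and apply an orthogonal $j\times j$ matrix whose first column has all entries $1/\sqrt j$.

For (2), let $\varphi$ be the standard Gaussian density, and let $\varphi_1$ be the density of $\mathcal N(\mu,1)$ conditioned on $[-\log n,\log n]$. Then $\varphi_1\leq2\varphi$ for large $n$. Send $1$ to $\varphi_1$ and $0$ to $2\varphi-\varphi_1$. Both can be sampled by rejection from $\varphi$.
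\end{proof}

\end{document}
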